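\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cost}{cost}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{Products of tripartite marginals, dimension-free trace inequalities, and orderings of the R\'enyi conditional mutual information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Datta and Wilde characterized short quantum Markov chains by R\'enyi information measures. Their main tool is a bound of one on a Schatten norm of $\rho_{AC}^{z}\rho_{C}^{-z}\rho_{BC}^{z}$. We ask which other products of marginals obey such a bound, and answer the question for three systems. For every finite product of real powers of marginals of one or several positive definite tripartite states, and every $r\in(0,\infty]$, we give a necessary and sufficient condition for the $r$-norm to be at most one for all states in all finite dimensions. The condition is a finite list of linear inequalities, read off from the circuit diagram of the product. When it fails, the norm is unbounded. As consequences, we extend the Datta--Wilde inequality to its exact range of exponents and norms. We also determine all orderings of $\rho_{AC}$, $\rho_{BC}$ and $\rho_C$, of any length, that give a non-negative R\'enyi conditional mutual information of order $\alpha\in(0,1)$. Each of these measures vanishes precisely on short quantum Markov chains.
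\end{abstract}

\section{Introduction}

If $p_{ABC}$ is a probability distribution, then $p_{AC}\,p_{BC}/p_C$ is another one. This elementary fact gives the non-negativity of the conditional mutual information and identifies its zeros as the Markov chains. Its best known quantum counterpart is the inequality of Lieb and Ruskai \cite{LR73},
\begin{equation}\label{eq:LR}
\Tr\exp\{\log\rho_{AC}+\log\rho_{BC}-\log\rho_C\}\le 1,
\end{equation}
from which strong subadditivity, $I(A;B|C)_\rho\ge0$, follows. The states with $I(A;B|C)_\rho=0$ are called short quantum Markov chains. By \cite{HJPW04}, they are the states of the form
\begin{equation}\label{eq:markov}
\rho_{ABC}=\bigoplus_k q_k\,\rho_{AC_k^L}\otimes\rho_{C_k^RB},
\qquad \mathcal H_C=\bigoplus_k\mathcal H_{C_k^L}\otimes\mathcal H_{C_k^R}.
\end{equation}

Berta, Seshadreesan and Wilde \cite{BSW15} obtained R\'enyi generalizations of $I(A;B|C)$ by replacing the sum of logarithms in \eqref{eq:LR} with a product of powers. One of them is
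\begin{equation}\label{eq:Ialpha}
I_\alpha(A;B|C)_\rho\equiv\frac{2}{\alpha-1}\log\left\|M\!\left(\tfrac{1-\alpha}{2}\right)^\dagger\rho_{ABC}^{\alpha/2}\right\|_2,
\qquad M(z)\equiv\rho_{AC}^{z}\,\rho_C^{-z}\,\rho_{BC}^{z}.
\end{equation}
Addressing a question of Zhang \cite{Zha14}, Datta and Wilde \cite[Corollary~11]{DW15} proved that positive definite states satisfy
\begin{equation}\label{eq:DW}
\Tr\left\{\left(\rho_{AC}^{\frac{1-\alpha}2}\rho_C^{\frac{\alpha-1}2}\rho_{BC}^{1-\alpha}\rho_C^{\frac{\alpha-1}2}\rho_{AC}^{\frac{1-\alpha}2}\right)^{\frac1{1-\alpha}}\right\}\le1
\end{equation}
for $\alpha\in(0,1)\cup(1,2)$. Equivalently, $\|M(z)\|_{1/z}\le1$ for $0<z<1/2$. They deduced that, for these orders, $I_\alpha$ vanishes only on short quantum Markov chains \cite[Corollary~15]{DW15}.

Inequality \eqref{eq:DW} implies \eqref{eq:LR} by the Lie--Trotter formula. That limit forgets the order of the factors, the way in which each is split into powers, and the size of the exponents. It is natural to ask how much these choices matter:
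\begin{quote}
\emph{Which products of real powers of marginals have Schatten norm at most one, whatever the state and the dimension?}
\end{quote}
For linear combinations of entropies of three systems, the corresponding question was settled by Pippenger \cite{Pip03}. For products, the number of factors is arbitrary and their order matters, so there are infinitely many cases already for three systems.

Some individual products are understood. Besides \eqref{eq:DW} and its version for channels \cite[Lemma~9]{DW15}, there is the operator form of weak monotonicity due to Lin, Kim and Hsieh \cite{LKH23},
\begin{equation}\label{eq:LKH}
\big\|\rho_{AC}^{1/2}\rho_A^{-1/2}\sigma_B^{-1/2}\sigma_{BC}^{1/2}\big\|_\infty\le1 .
\end{equation}
Complex interpolation compares general products at different exponents, once commuting unitaries \cite{DuW16} or imaginary powers \cite{SBT17} are inserted, but it does not by itself say which products are bounded. Recent R\'enyi conditional mutual informations avoid the choice of an ordering, through sums of logarithms \cite{RAW26} or interpolated norms \cite{GBT26}. We know of no earlier attempt to classify the products themselves.

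\section{Summary of results}

Throughout, states are positive definite and finite-dimensional, and ``for all states'' includes all dimensions. We prove the following.
\begin{enumerate}
\item Let $W$ be a product of real powers of marginals of tripartite states, and let $0<r\le\infty$. Then $\|W\|_r\le1$ for all states if and only if the circuit diagram of $W$ satisfies three combinatorial conditions, on its \emph{strands}, \emph{loops} and \emph{cuts}. Otherwise $\|W\|_r$ is unbounded (Theorem~\ref{thm:main}).

\item For $z>0$, one has $\|M(z)\|_r\le1$ for all states if and only if
\[
1/r\le\min\{z,1-z\}
\]
(Corollary~\ref{cor:three}). Thus the Datta--Wilde inequality continues past $z=1/2$ with a reflected Schatten index. It ends at $\|\rho_{AC}\,\rho_C^{-1}\rho_{BC}\|_\infty\le1$.

\item Split $\rho_{AC}$, $\rho_{BC}$ and $\rho_C^{-1}$ into finitely many real powers, and multiply these in any order. For $\alpha\in(0,1)$, the resulting analogue of \eqref{eq:Ialpha} is non-negative for all states if and only if the product is a concatenation of blocks $M(t)$ and $M(t)^\dagger$ with $t>0$. In that case it vanishes precisely on short quantum Markov chains (Theorem~\ref{thm:order}).

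\item The quantum Loomis--Whitney inequality for three systems has no refinement of the type \eqref{eq:DW} that uses only the three two-body marginals, however they are split and ordered (Corollary~\ref{cor:LW}).
\end{enumerate}

For necessity, we show that a bound on $W$ survives the insertion of the commuting ``swivels'' of \cite{DuW16}. We simulate these by a clock, in the manner of Feynman and Kitaev \cite{KSV02}. For sufficiency, we take tensor powers and use universal permutation-invariant operators, as in \cite{Hay09}. Two flow arguments then reduce a product of any length to estimates on recoupling coefficients that go back to Christandl, \c{S}ahino\u{g}lu and Walter \cite{CSW18}.

\section{Preliminaries}

We regard $ABC$ as a three-element set. For $S\subseteq ABC$ we write $\mathcal H_S=\bigotimes_{X\in S}\mathcal H_X$, and we leave identity operators implicit. Put $\|Y\|_r=(\Tr|Y|^r)^{1/r}$ and $\|Y\|=\|Y\|_\infty$. For every $r\in(0,\infty]$, the quantity $\|\cdot\|_r$ is multiplicative on tensor products and satisfies $\|XYZ\|_r\le\|X\|\|Y\|_r\|Z\|$. It obeys the triangle inequality up to a factor that depends only on $r$.

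\subsection{Words and their diagrams}

A \emph{word} is an expression
\begin{equation}\label{eq:word}
W=\big(\rho^{(\ell_1)}_{S_1}\big)^{a_1}\cdots\big(\rho^{(\ell_m)}_{S_m}\big)^{a_m},
\qquad \emptyset\ne S_j\subseteq ABC,\quad a_j\in\mathbb R\setminus\{0\},
\end{equation}
in independently varying states $\rho^{(1)}_{ABC},\rho^{(2)}_{ABC},\dots$. The pair $(S_j,\ell_j)$ is the \emph{letter} of the $j$th factor. The word is \emph{reduced} if, between any two factors with the same letter $(S,\ell)$, there is a factor $k$ with a different letter and with $S_k\cap S\neq\emptyset$. Any word can be reduced without changing its value, by merging factors and deleting zero exponents. Products over $j$ are always ordered from left to right.

The \emph{diagram} of $W$ has one horizontal line for each system. The $j$th factor is a \emph{box} across the lines in $S_j$, with a left \emph{side} $j^-$ and a right side $j^+$. The lines begin and end on two \emph{frames}, each of which has a single side. We denote these sides by $0^+$ and $(m+1)^-$. The boxes divide the lines into \emph{wires}, and each wire joins a right side to a left side. For example:
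\begin{equation}\label{eq:picture}
\raisebox{-12mm}{\setlength{\unitlength}{1mm}
\begin{picture}(90,26)
\put(2,20){$A$}\put(2,12){$C$}\put(2,4){$B$}
\put(8,1){\line(0,1){24}}\put(86,1){\line(0,1){24}}
\put(18,10){\framebox(14,14){$\rho_{AC}^{a}$}}
\put(41,10){\framebox(12,6){$\rho_{C}^{-c}$}}
\put(62,2){\framebox(14,14){$\rho_{BC}^{b}$}}
\put(8,21){\line(1,0){10}}\put(32,21){\line(1,0){54}}
\put(8,13){\line(1,0){10}}\put(32,13){\line(1,0){9}}
\put(53,13){\line(1,0){9}}\put(76,13){\line(1,0){10}}
\put(8,5){\line(1,0){54}}\put(76,5){\line(1,0){10}}
\end{picture}}
\end{equation}

\begin{definition}[Strands and loops]
A \emph{route} travels along wires, in either direction, and visits each side at most once. On reaching a side it may \emph{cross} the box, leaving by any wire of the opposite side. It may instead \emph{turn}, leaving by another wire of the same side. Its cost is
\begin{equation}
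\cost(\gamma)\equiv\sum_{j\text{ crossed by }\gamma}a_j+\tfrac12\,(\text{number of turns of }\gamma).
\end{equation}
A \emph{strand} is a route from the left frame to the right frame. A \emph{loop} is a closed route; it may turn at the frames.
\end{definition}

\begin{definition}[Cuts]
Box $i$ \emph{leans} on a side $s$ of another box $j$ if $\ell_i=\ell_j$ and all wires of one side of $i$ end on $s$. In a reduced word this forces $S_i\subsetneq S_j$. A \emph{cut} is any set $U$ of boxes. Let $\partial U$ be the set of sides of boxes outside $U$ on which at least one box of $U$ leans, and put
\begin{equation}
\cost(U)\equiv\sum_{j\in U}a_j+\tfrac12|\partial U| .
\end{equation}
\end{definition}

\subsection{Invariant operators}

Let a finite group act unitarily on the three spaces $\mathcal H_X$, and hence on each $\mathcal H_S$. An operator is \emph{invariant} if it commutes with the action. Partial traces of invariant operators are invariant. Denote the isotypic projectors of $\mathcal H_S$ by $P_{S,\lambda}$, and define
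\begin{equation}
\Omega_S\equiv\sum_\lambda\frac{P_{S,\lambda}}{\dim\lambda},\qquad\Omega_\emptyset\equiv1 .
\end{equation}

\begin{lemma}\label{lem:omega}
\begin{enumerate}
\item[(i)] $\Omega_S$ and $P_{S,\lambda}$ commute with every invariant operator acting on $S$ or on a subset of $S$.
\item[(ii)] If $Y\ge0$ is invariant on $\mathcal H_S$, then $Y\le\Tr\{Y\}\,\Omega_S$. If moreover $Y=YP_{S,\lambda}$, then $\|Y\|\le\Tr\{Y\}/\dim\lambda$.
\item[(iii)] $\Tr\Omega_S$ is the number of irreducible summands of $\mathcal H_S$, counted with multiplicity. It is at most the dimension of the algebra of invariant operators.
\item[(iv)] If $S\cap T=\emptyset$ and $P_{S,\lambda}P_{T,\mu}P_{S\cup T,\nu}\ne0$, then $\log\dim\lambda$, $\log\dim\mu$ and $\log\dim\nu$ satisfy all three triangle inequalities.
\end{enumerate}
\end{lemma}

\begin{proof}
By Schur's lemma, an invariant operator has the form $\bigoplus_\lambda I_\lambda\otimes Y_\lambda$. This gives (i)--(iii). In (iv), $\nu$ occurs in $\lambda\otimes\mu$. Hence $\lambda$ occurs in $\nu\otimes\mu^*$, and $\mu$ occurs in $\nu\otimes\lambda^*$.
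\end{proof}

The next lemma concerns isotypic projectors of overlapping systems. Its two norm estimates are essentially those from which strong subadditivity and weak monotonicity are derived in \cite{CSW18}. We include direct proofs, the second in the spirit of \cite{LKH23}. Let $R$ be a fourth symbol. A set $X\subseteq ABC$ \emph{splits} a pair $uv\subset\{A,B,C,R\}$ if it contains exactly one of $u$ and $v$.

\begin{lemma}\label{lem:slice}
Suppose that $\Tr\Omega_X\le N$ for all $X$. Let $S,T\subseteq ABC$ each have at least two elements. For each set $X$ in $\mathcal F=\{A,B,C,S,T,ABC\}$, choose an isotypic projector $P_X=P_{X,\lambda_X}$ and put $h_X=\log\dim\lambda_X$. Assume that
\begin{equation}\label{eq:Z}
Z\equiv P_S\,P_AP_BP_CP_{ABC}\,P_T\neq0 .
\end{equation}
Then there are six numbers $x_{uv}\ge0$ and a number $t\ge0$ such that $\|Z\|\le Ne^{-t}$ and
\begin{equation}\label{eq:decomp}
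h_X=\sum_{uv\text{ split by }X}x_{uv}+\begin{cases}t&|X|\text{ odd},\\0&|X|\text{ even},\end{cases}
\qquad X\in\mathcal F .
\end{equation}
Moreover, $t=0$ unless $S$ and $T$ are distinct two-element sets.
\end{lemma}

\begin{proof}
Write $h=h_{ABC}$. Suppose first that $\mathcal F$ contains at most one two-element set. If there is one, call it $AC$. If there is none, choose $P_{AC}$ with $P_{AC}Z\ne0$. Put $t=0$ and
\[
x_{AC}=\tfrac12(h_A+h_C-h_{AC}),\qquad x_{BR}=\tfrac12(h_B+h-h_{AC}).
\]
By Lemma~\ref{lem:omega}(iv), these numbers are non-negative, and so are the entries of $(h_A-x_{AC},\,h_C-x_{AC})$ and $(h_B-x_{BR},\,h-x_{BR})$. Both vectors have sum $h_{AC}$. Take for $\left(\begin{smallmatrix}x_{AB}&x_{AR}\\x_{BC}&x_{CR}\end{smallmatrix}\right)$ any non-negative matrix with these row and column sums. Then \eqref{eq:decomp} holds, and $\|Z\|\le1$.

It remains to treat $S=AC$, $T=BC$. Define
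\begin{align*}
y_{AB}&=\tfrac12(h_{AC}+h_{BC}-h_C-h),& y_{CR}&=\tfrac12(h_{AC}+h_{BC}-h_A-h_B),\\
y_{AC}&=\tfrac12(h_A+h_C-h_{AC}),& y_{BR}&=\tfrac12(h_B+h-h_{AC}),\\
y_{BC}&=\tfrac12(h_B+h_C-h_{BC}),& y_{AR}&=\tfrac12(h_A+h-h_{BC}).
\end{align*}
These numbers solve \eqref{eq:decomp} with $t=0$. By Lemma~\ref{lem:omega}(iv), the last four are non-negative, and so are
\begin{align*}
2(y_{AB}+y_{AC})&=h_A+h_{BC}-h,&2(y_{AB}+y_{AR})&=h_A+h_{AC}-h_C,\\
2(y_{CR}+y_{AC})&=h_C+h_{BC}-h_B,&2(y_{CR}+y_{AR})&=h+h_{AC}-h_B,
\end{align*}
as well as the four sums obtained by exchanging $A$ and $B$. Hence each of $y_{AC},y_{BC},y_{AR},y_{BR}$ is at least
\[
t\equiv\max\{0,-y_{AB},-y_{CR}\}.
\]
Subtracting $t$ from these four numbers and adding it to $y_{AB}$ and $y_{CR}$ gives non-negative numbers $x_{uv}$ that satisfy \eqref{eq:decomp}.

We now show that $\|Z\|\le Ne^{y_{AB}}$ and $\|Z\|\le Ne^{y_{CR}}$. Consider the projectors $E=P_{AC}P_AP_C$ on $\mathcal H_{AC}$ and $F=P_{BC}P_BP_C$ on $\mathcal H_{BC}$. We have $Z=P_{ABC}EF$, $\Tr E\le Ne^{h_{AC}}$ and $\Tr F\le Ne^{h_{BC}}$. Two applications of Lemma~\ref{lem:omega}(ii) give
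\[
e^{h}\|Z\|^2\le\Tr\{Z^\dagger Z\}\le\Tr\{EF\}\le\|\Tr_AE\|\Tr F\le e^{-h_C}\Tr E\,\Tr F ,
\]
which is the first bound.

For the second, expand in a basis of $\mathcal H_C$. The blocks $E_{ik}$ act on $A$ and the blocks $F_{kl}$ act on $B$, so they commute. For unit vectors $u=(u_i)$ and $v=(v_l)$, the Cauchy--Schwarz inequality gives
\[
|\langle u,EFv\rangle|^2=\Big|\sum_{i,k,l}\langle F_{kl}^\dagger u_i,E_{ik}v_l\rangle\Big|^2\le\|\Tr_CF\|\,\|\Tr_CE\|\le e^{-h_A-h_B}\Tr E\,\Tr F .\qedhere
\]
\end{proof}

\section{Characterization of the dimension-free trace inequalities}

\begin{theorem}\label{thm:main}
Let $W$ be a reduced word on three systems, and let $r\in(0,\infty]$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\|W\|_r\le1$ for all positive definite states, in all finite dimensions.
\item[(b)] The supremum of $\|W\|_r$ over all these states and dimensions is finite.
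\item[(c)] Every strand costs at least $1/r$, every loop costs at least $1$, and every cut costs at least $0$.
\end{enumerate}
\end{theorem}

Clearly (a) implies (b). The next two subsections prove that (b) implies (c) and that (c) implies (a).

\subsection{Necessity of the conditions}

We first relax the requirement that the operators in $W$ be consistent marginals. For $L\ge1$, an \emph{$L$-family} is a collection of positive definite operators $\sigma_S$ on $\mathcal H_S$, one for each $S\subseteq ABC$, such that
\begin{equation}
\sigma_\emptyset=1,\qquad \Tr_{T\setminus S}\sigma_T\le L\,\sigma_S\quad\text{for }S\subseteq T .
\end{equation}
Given one family $\sigma^{(\ell)}$ for each label $\ell$, all on the same spaces, we abbreviate $\sigma_j=\sigma^{(\ell_j)}_{S_j}$.

\begin{lemma}\label{lem:swivel}
Assume (b). For each $L$ there is a constant $\Lambda$, independent of the dimensions, such that
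\begin{equation}\label{eq:swivel}
\Big\|\prod_{j=1}^m\sigma_j^{a_j}K_j\Big\|_r\le\Lambda
\end{equation}
for all $L$-families and all contractions $K_j$ on $\mathcal H_{S_j}$ with $[K_j,\sigma_j]=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: all $K_j=I$.} Given an $L$-family $\sigma$, put $\theta=1/(8L)$ and
\[
\beta_S\equiv\sum_{T\supseteq S}(-1)^{|T\setminus S|}\theta^{|T|}\Tr_{T\setminus S}\sigma_T\ \ge\ \theta^{|S|}(1-7L\theta)\,\sigma_S>0 .
\]
Inclusion--exclusion gives $\sum_{T\supseteq S}\Tr_{T\setminus S}\beta_T=\theta^{|S|}\sigma_S$. The case $S=\emptyset$ shows that $\rho=\bigoplus_S\beta_S$ is a positive definite state on $\bigotimes_X(\mathcal H_X\oplus\mathbb C)=\bigoplus_S\mathcal H_S$. Its marginal $\rho_S$ is block diagonal, and its block on $\mathcal H_S$ is $\theta^{|S|}\sigma_S$. Do this for each label. The restriction of $W$ to $\mathcal H_{ABC}$ is then $\theta^{\sum_ja_j|S_j|}\prod_j\sigma_j^{a_j}$, so (b) gives the claim.

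\emph{Step 2: unitary $K_j$.} Attach to each system a clock whose orthonormal basis consists of the wires on its line. A side $s$ then defines a basis vector $|s\rangle$ of the clocks on its lines. Since $W$ is reduced, the sides of all boxes with a given letter define distinct vectors. Therefore
\[
H_S^{(\ell)}\equiv\sum_{j:\,(S_j,\ell_j)=(S,\ell)}\left(K_j\otimes|j^-\rangle\langle j^+|+K_j^\dagger\otimes|j^+\rangle\langle j^-|\right)
\]
is Hermitian with spectrum in $\{0,\pm1\}$, and it commutes with $\sigma_S^{(\ell)}$. For $\varepsilon\in[0,1]$, the operators $\sigma_S^{(\ell)}\exp(\varepsilon H_S^{(\ell)})$ form $L'$-families with $L'=e^2(m+1)^3L$. By Step~1, the operator
\[
\Phi(\varepsilon)\equiv\langle0^+|\prod_j\sigma_j^{a_j}\exp\big(\varepsilon a_jH_{S_j}^{(\ell_j)}\big)\,|(m+1)^-\rangle
\]
on $\mathcal H_{ABC}$ has uniformly bounded $r$-norm.

We compute the coefficient of $\varepsilon^m$ in $\Phi$. In a non-zero term of the expansion, each clock must move from the first wire of its line to the last. Only the hop $K_j\otimes|j^-\rangle\langle j^+|$ advances a clock past box $j$. At order $m$, each of these $m$ hops therefore occurs exactly once, and hops of boxes that share a line occur in the order of those boxes.

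Let $\phi(j)$ be the index of the exponential that supplies hop $j$. It has the same letter as $j$. If $i<j$ have the same letter, there is a box $k$ between them that has a different letter and shares a line with them. This gives $\phi(i)<\phi(k)<\phi(j)$. Thus $\phi$ maps the boxes with each letter into themselves and is strictly increasing on them, so it is the identity. The coefficient of $\varepsilon^m$ is consequently
\begin{equation}\label{eq:coefficient}
a_1\cdots a_m\prod_j\sigma_j^{a_j}K_j .
\end{equation}

Every matrix entry of $\Phi$ belongs to the span of the functions $\exp(\varepsilon\sum_j\eta_ja_j)$ with $\eta_j\in\{0,\pm1\}$. This finite-dimensional space depends only on $W$, and evaluations at points of $[0,1]$ span its dual. Hence \eqref{eq:coefficient} is a finite linear combination of values of $\Phi$, with points and coefficients that depend only on $W$. Since all $a_j\neq0$, this proves \eqref{eq:swivel}.

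\emph{Step 3: contractions.} The commutant of $\sigma_j$ is a finite-dimensional $C^*$-algebra, in which every contraction is the mean of two unitaries. The product in \eqref{eq:swivel} is thus the mean of $2^m$ products covered by Step~2.
\end{proof}

\begin{proof}[Proof that (b) implies (c)]
\emph{Strands and loops.} Let $d\geq 2$, and let $\mathfrak S_{d+1}$ permute the coordinates of each $\mathcal H_X=\mathbb C^{d+1}$. Then $\mathcal H_X=\mathbb C|o\rangle\oplus V$, where $|o\rangle$ is a fixed unit vector and $V$ is irreducible of dimension $d$. For a real orthonormal basis $\{|k\rangle\}$ of $V$, the vector $|\varphi\rangle=d^{-1/2}\sum_k|k\rangle|k\rangle$ is fixed as well. The group has at most $203$ orbits on $6$-tuples, so $\Tr\Omega_S\le203$ by Lemma~\ref{lem:omega}(iii). By Lemma~\ref{lem:omega}(ii), $(\Omega_S)$ is a $203$-family. We use it for every label.

Fix a strand or loop $\gamma$. For each side $s$, define an isometry $J_s$ into the space of the lines of $s$ as follows. It places $|o\rangle$ on every wire of $s$ that $\gamma$ does not use.
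\begin{itemize}
\item If $\gamma$ uses exactly one wire of $s$, then $J_s$ has domain $V$ and embeds $V$ on that wire.
\item If $\gamma$ turns at $s$, then $J_s$ has domain $\mathbb C$ and places $|\varphi\rangle$ on the two wires used.
\item If $\gamma$ avoids $s$, then $J_s$ has domain $\mathbb C$.
\end{itemize}
The contraction $K_j=J_{j^-}J_{j^+}^\dagger$ is invariant. The operator $\Omega_{S_j}^{a_j}K_j$ equals $d^{-a_j}K_j$ if $\gamma$ crosses $j$, and equals $K_j$ otherwise. Now contract along the wires. Each unused wire contributes $1$, each turn contributes $d^{-1/2}$, and closing a loop contributes $\Tr I_V=d$. Hence
\[
J_{0^+}^\dagger\Big(\prod_j\Omega_{S_j}^{a_j}K_j\Big)J_{(m+1)^-}=
\begin{cases}d^{-\cost(\gamma)}I_V&\text{for a strand},\\ d^{\,1-\cost(\gamma)}&\text{for a loop}.\end{cases}
\]
Since $\|I_V\|_r=d^{1/r}$, letting $d\to\infty$ in Lemma~\ref{lem:swivel} gives the first two conditions.

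\emph{Cuts.} Fix $U$ and $\delta\in(0,1)$. Let $\mathcal H_X$ have two basis vectors $|e\rangle$ and $|e^*\rangle$ for each wire $e$ on line $X$. A side $s$ defines product vectors $|s\rangle$ and $|s^*\rangle$, with no stars and all stars respectively. Call a product basis vector of $\mathcal H_S$ \emph{$\ell$-small} if its unstarred entries include all wires of some side of a box $i\in U$ with $\ell_i=\ell$. Let $D_S^{(\ell)}$ be diagonal, with entry $\delta$ on the $\ell$-small vectors and $1$ on the others. Extensions of small vectors are small, so these operators form $L$-families with $L=8(m+1)^3$.

If $s$ is a side of box $j$, then $|s^*\rangle$ is not small. Since a wire has only two ends, $|s\rangle$ is $\ell_j$-small if and only if $j\in U$ or $s\in\partial U$. Put
\[
|v_s\rangle=\begin{cases}\sqrt\delta\,|s\rangle+\sqrt{1-\delta}\,|s^*\rangle&s\in\partial U,\\ |s\rangle&\text{otherwise}.\end{cases}
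\]
For each side $s\in\partial U$, belonging to box $j$ say, replace $D_{S_j}^{(\ell_j)}$ on the span of $|s\rangle$ and $|s^*\rangle$ by $\delta I+(1-\delta)|v_s\rangle\langle v_s|$. For a given letter these planes are orthogonal. Call the resulting operators $\sigma_S^{(\ell)}$. On each modified plane, $D^{-1/2}\sigma D^{-1/2}$ has determinant $1$ and trace at most $3$. Thus $D/3\le\sigma\le3D$, and we have $9L$-families for every $\delta$.

Both $|v_{j^-}\rangle$ and $|v_{j^+}\rangle$ are eigenvectors of $\sigma_j$, with eigenvalue $\delta$ if $j\in U$ and $1$ otherwise. So $K_j=|v_{j^-}\rangle\langle v_{j^+}|$ commutes with $\sigma_j$. All entries of the $K_j$ are non-negative, and keeping only the unstarred terms gives
\[
\langle0^+|\prod_j\sigma_j^{a_j}K_j\,|(m+1)^-\rangle\ge\delta^{\cost(U)} .
\]
Letting $\delta\to0$ in Lemma~\ref{lem:swivel} gives $\cost(U)\ge0$.
\end{proof}

\subsection{Sufficiency of the conditions}

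Fix the states and let $D=\dim\mathcal H_{ABC}$. We pass to $n$ copies and let $\mathfrak S_n$ permute them. From now on, $\Omega_S$ refers to this action on $\mathcal H_S^{\otimes n}$. Counting orbits of matrix units in Lemma~\ref{lem:omega}(iii) gives
\begin{equation}
\Tr\Omega_S\le N\equiv(n+1)^{D^2}.
\end{equation}
The condition on cuts confines the dependence on the states to operators of polynomial norm.

\begin{lemma}\label{lem:absorb}
If every cut has non-negative cost, then
\begin{equation}\label{eq:absorb}
W^{\otimes n}=\prod_j\Omega_{S_j}^{a_j}K_j ,
\end{equation}
where each $K_j$ is an invariant operator on $\mathcal H_{S_j}^{\otimes n}$ with $\|K_j\|\le N$.
\end{lemma}

\begin{proof}
Form a network whose nodes are the boxes, their sides, a source and a sink. It has the following arcs:
\begin{itemize}
\item from each box to each side on which it leans, with infinite capacity;
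\item from each side to its own box, with capacity $1/2$;
\item from the source to each box with $a_j<0$, with capacity $|a_j|$;
\item from each box with $a_j>0$ to the sink, with capacity $a_j$.
\end{itemize}
A source--sink partition whose source part contains exactly the boxes in $U$ has capacity at least $\sum_{a_j<0}|a_j|+\cost(U)$. By the max-flow min-cut theorem, some flow saturates every arc leaving the source. Let $f_{is}\ge0$ be its value on the arc from box $i$ to side $s$, or zero if there is no such arc. Then
\begin{equation}\label{eq:flow}
f_s\equiv\sum_if_{is}\le\tfrac12,\qquad b_j\equiv a_j+\sum_sf_{js}\ \ge\ f_{j^-}+f_{j^+}.
\end{equation}

Put $\rho_j=(\rho_{S_j}^{(\ell_j)})^{\otimes n}$ and $G_j=\Omega_{S_j}^{-1}\rho_j$. By Lemma~\ref{lem:omega}, the two factors commute and $0<G_j\le I$. Suppose that $i$ leans on a side $s$ of $j$. Then $\rho_i$ is a marginal of $\rho_j$, so the invariant operator $Y=\rho_j^{1/2}\rho_i^{-1/2}\Omega_{S_i}^{1/2}$ on $\mathcal H_{S_j}^{\otimes n}$ satisfies $\Tr\{YY^\dagger\}=\Tr\Omega_{S_i}\le N$. Lemma~\ref{lem:omega}(ii) gives
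\[
\|G_j^{1/2}G_i^{-1/2}\|^2=\|\Omega_{S_j}^{-1/2}Y\|^2\le N,\qquad\text{that is,}\qquad G_i^{-1}\le NG_j^{-1}.
\]
The boxes leaning on $s$ act on disjoint systems, so the factors of $\Gamma_s\equiv\prod_iG_i^{-f_{is}}$ commute. If $f_s>0$, the arithmetic--geometric mean inequality gives
\[
\Gamma_s^{1/f_s}\le\sum_i\frac{f_{is}}{f_s}G_i^{-1}\le NG_j^{-1}.
\]
Since $2f_s\le1$, the function $x^{2f_s}$ is operator monotone. It follows that
\begin{equation}\label{eq:gamma}
\|G_j^{f_s}\Gamma_s\|=\|\Gamma_sG_j^{f_s}\|\le N^{f_s},
\end{equation}
which also holds when $f_s=0$.

Now write $\rho_i^{a_i}=\Omega_{S_i}^{a_i}G_i^{b_i}\prod_sG_i^{-f_{is}}$, a product of commuting operators. Slide each non-trivial factor $G_i^{-f_{is}}$ along the wires that join $i$ to $s$. These wires meet no other box and carry no other sliding factor, so the value of the product does not change. The operator at box $j$ becomes
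\[
\Gamma_{j^-}\Omega_{S_j}^{a_j}G_j^{b_j}\Gamma_{j^+}=\Omega_{S_j}^{a_j}K_j,\qquad K_j\equiv\Gamma_{j^-}G_j^{b_j}\Gamma_{j^+},
\]
by Lemma~\ref{lem:omega}(i). Finally, \eqref{eq:flow}, \eqref{eq:gamma} and $G_j\le I$ give $\|K_j\|\le N$.
\end{proof}

\begin{proof}[Proof that (c) implies (a)]
Put $\kappa=1/r$. We bound the operator norm of $\Omega_{ABC}^{-\kappa}W^{\otimes n}$ by a polynomial in $n$, starting from \eqref{eq:absorb}.

\emph{Step 1: isotypic expansion.} Call the frames, and the boxes on at least two lines, \emph{wide}. A \emph{slice} is the part of the diagram between two consecutive wide elements. Insert resolutions of the identity into isotypic projectors: once for $ABC$, once for $S_j$ at each two-line box $j$, and once for each of $A$, $B$ and $C$ in each slice. This produces at most $N^{4m+4}$ terms.

Fix a non-zero term. In it, $\Omega_{ABC}$ acts as a scalar $e^{-h}$, and the operator $\Omega_{S_j}$ at box $j$ acts as a scalar $e^{-h_j}$. By Lemma~\ref{lem:omega}(i), the projector of $ABC$ commutes with every factor. The projector at a two-line box commutes with its $K_j$, and may be repeated on both sides of it. The $K_j$ of a one-line box commutes with all the projectors. Because the term is non-zero, two consistency conditions follow:
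\begin{itemize}
\item consecutive wide elements on the same lines carry the same projector;
\item the line missed by a two-line box carries the same projector in the two adjacent slices.
\end{itemize}
Apart from the scalars, the term is thus a product of the $K_j$ and of one operator of the form \eqref{eq:Z} for each slice. Apply Lemma~\ref{lem:slice} in each slice, and let $t_k$ be the value of $t$ in the $k$th one. The norm of the term is at most
\begin{equation}\label{eq:term}
N^{2m+1}\exp\Big(\kappa h-\sum_ja_jh_j-\sum_kt_k\Big).
\end{equation}

\emph{Step 2: pieces of routes.} Consider a slice whose left and right wide elements cover the lines $S$ and $T$. We interpret the numbers in \eqref{eq:decomp} as weights of the following pieces.
\begin{itemize}
\item A \emph{single track} of weight $x_{XR}$ runs through the slice along line $X$.
\item A \emph{double track} of weight $x_{XY}$ runs along lines $X$ and $Y$. It is closed by a turn at its left end if $X,Y\in S$, and at its right end if $X,Y\in T$.
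\item A \emph{zigzag} has weight $t$. If $S=AC$ and $T=BC$, it runs rightwards along $B$, turns at the right box, runs leftwards along $C$, turns at the left box, and runs rightwards along $A$. The other cases are obtained by renaming the lines.
\end{itemize}
By \eqref{eq:decomp}, the pieces crossing a one-line box $j$ have total weight $h_j$.

\emph{Step 3: gluing.} Let $j$ be a two-line box that misses line $X$. In either adjacent slice, disregard the double track that is closed at $j$. The remaining pieces fall into three classes:
\begin{enumerate}
\item single tracks that end on $j$;
\item the single track and the zigzag that pass $j$ along $X$;
\item double tracks with one track ending on $j$ and the other along $X$.
\end{enumerate}
By \eqref{eq:decomp}, the total weights $w_1,w_2,w_3$ of these classes satisfy
\[
h_j=w_1+w_3,\qquad h_X=w_2+w_3,\qquad h=w_1+w_2 .
\]
The three left-hand sides are the same in both slices, and they determine $w_1,w_2,w_3$. So each class has the same weight on the two sides of $j$. Next to a three-line box or a frame there is no zigzag, all double tracks are closed at that element, and the single tracks form one class of weight $h$.

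Regard the pieces as arcs, directed from left to right, and the classes as vertices. The weights form a flow on a finite acyclic graph, whose sources and sinks are the frames and the closed ends of double tracks. Decompose this flow into paths $\gamma$ with weights $w(\gamma)\ge0$.

A path made of single tracks and zigzags is a strand, with two turns for each zigzag. It visits no side twice, because it bypasses every box at which it turns. A path made of double tracks is a loop with exactly two turns. The strands have total weight $h$, and the routes crossing any box $j$ have total weight $h_j$. Therefore
\[
\sum_ja_jh_j+\sum_kt_k=\sum_{\text{strands}}w(\gamma)\cost(\gamma)+\sum_{\text{loops}}w(\gamma)\big(\cost(\gamma)-1\big)\ \ge\ \kappa h ,
\]
by (c).

\emph{Step 4: removing the polynomial.} The exponential in \eqref{eq:term} is at most one. Summing over the terms, we obtain
\[
\|W\|_r^n=\|W^{\otimes n}\|_r\le\|\Omega_{ABC}^{\kappa}\|_r\,\|\Omega_{ABC}^{-\kappa}W^{\otimes n}\|\le N^{\kappa+6m+5}.
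\]
Taking $n$th roots and letting $n\to\infty$ gives $\|W\|_r\le1$.
\end{proof}

\section{Operator orderings, R\'enyi information measures, and quantum Markov chains}

\subsection{The exact range of the Datta--Wilde inequality}

\begin{corollary}\label{cor:three}
Let $a,b,c$ be non-zero real numbers and $r\in(0,\infty]$. Then $\|\rho_{AC}^a\rho_C^{-c}\rho_{BC}^b\|_r\le1$ for all positive definite states, in all finite dimensions, if and only if
\begin{equation}\label{eq:three}
c\le\min\{a,b\}\qquad\text{and}\qquad 1/r\le\min\{a,\,b,\,1-c\}.
\end{equation}
\end{corollary}

\begin{proof}
In diagram \eqref{eq:picture}, the strands cost $a$, $b$, $a+b-c$ and $1-c$, the last being the zigzag. The loops cost $1$, $1+a-c$, $1+b-c$ and $1+a+b$. The middle box leans on both of its neighbours, so the non-empty cuts cost
\[
a,\quad b,\quad a+b,\quad 1-c,\quad a-c+\tfrac12,\quad b-c+\tfrac12,\quad a+b-c .
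\]
Condition (c) of Theorem~\ref{thm:main} contains \eqref{eq:three}, and its remaining inequalities follow from \eqref{eq:three}.
\end{proof}

Taking $a=b=c=(1-\alpha)/2$, we obtain for every $\alpha\in(-1,1)$
\begin{equation}\label{eq:extended}
\Tr\left\{\left(\rho_{AC}^{\frac{1-\alpha}2}\rho_C^{\frac{\alpha-1}2}\rho_{BC}^{1-\alpha}\rho_C^{\frac{\alpha-1}2}\rho_{AC}^{\frac{1-\alpha}2}\right)^{\frac1{1-|\alpha|}}\right\}\le1 ,
\end{equation}
and no smaller positive outer exponent works. For $\alpha>0$ this is \eqref{eq:DW}. The endpoint $a=b=c=1$ says that $\rho_{AC}\rho_C^{-1}\rho_{BC}$ is always a contraction. This is the operator whose equality with $\rho_{ABC}$ defines a Belavkin--Staszewski Markov chain \cite{BCCJ25}. For $z>1$, no Schatten norm of $M(z)$ is bounded.

\subsection{All admissible orderings}

An \emph{ordering} is a reduced word $W$ in the marginals $\rho_{AC}$, $\rho_{BC}$ and $\rho_C$ of one state, in which the exponents of these marginals sum to $1$, $1$ and $-1$. Let $W(z)$ be obtained by multiplying every exponent by $z$. For $\alpha\in(0,1)$, define
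\begin{equation}
I^W_\alpha(A;B|C)_\rho\equiv\frac2{\alpha-1}\log\left\|W\!\left(\tfrac{1-\alpha}2\right)\rho_{ABC}^{\alpha/2}\right\|_2 .
\end{equation}
All these quantities coincide on classical states, and all tend to $I(A;B|C)_\rho$ as $\alpha\to1$.

\begin{theorem}\label{thm:order}
For an ordering $W$ the following are equivalent, where states are positive definite and range over all finite dimensions.
\begin{enumerate}
\item For some $z>0$, $\|W(z)\|_{1/z}\le1$ for all states.
\item For some $\alpha\in(0,1)$, $I_\alpha^W(A;B|C)_\rho\ge0$ for all states.
\item $W(z)=M_1(t_1z)\cdots M_l(t_lz)$, where $t_k>0$, $\sum_kt_k=1$, and each $M_k$ is $M$ or $M^\dagger$.
\end{enumerate}
If they hold, then the first holds for all $z\in(0,1/2]$ and the second for all $\alpha\in(0,1)$. For each such $\alpha$, one then has $I^W_\alpha(A;B|C)_\rho=0$ if and only if $\rho_{ABC}$ is a short quantum Markov chain. If they fail, then $I_\alpha^W$ is unbounded below for every $\alpha\in(0,1)$.
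\end{theorem}

In particular, of the six permutations of $\rho_{AC}$, $\rho_{BC}$ and $\rho_C^{-1}$, only the two with $\rho_C^{-1}$ in the middle give a non-negative measure at these orders.

\begin{proof}
Let the \emph{length} of a route in the diagram of $W$ be the sum of the exponents it crosses. Each of statements 1 and 2 implies that
\begin{equation}\label{eq:lengths}
\text{strands with no turns have length $\ge1$, and loops with two turns have length $\ge0$.}
\end{equation}
For statement 1, apply Theorem~\ref{thm:main} to $W(z)$. For statement 2, apply it with $r=2$ to $W(z)\rho_{ABC}^{1/2-z}$, where $z=(1-\alpha)/2$. The last box then takes the place of the right frame.

Define the \emph{height} of a wire as the sum of the exponents preceding it on its line. Every line ends at height $1$. Suppose that two wires enter a box from the left at heights $u$ and $u'$. The two strands that change line only at this box have lengths $1\pm(u-u')$. By \eqref{eq:lengths},
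\begin{equation}\label{eq:heights}
\text{all wires entering a box from the left have the same height.}
\end{equation}

Let $g_1,\dots,g_q$ be the two-line boxes, and let $v_k$ be the height just after $g_k$. If $g_k$ and $g_{k+1}$ had the same letter, \eqref{eq:heights} would exclude a power of $\rho_C$ between them, and $W$ would not be reduced. So the letters alternate. It follows that $g_k$ is entered at height $v_{k-2}$, where $v_{-1}=v_0=0$, and that $v_{q-1}=v_q=1$. There is no power of $\rho_C$ before $g_1$ or after $g_q$.

Let $g_0$ and $g_{q+1}$ be the frames, and let $0\le k\le q-2$. Suppose that $g_{k+1}$ lies on $BC$; the other case is symmetric. Two disjoint tracks lead from $g_k$ to $g_{k+3}$. One follows $C$, crosses $g_{k+1}$ and continues along $B$. The other follows $A$, crosses $g_{k+2}$ and continues along $C$. Together they form a loop of length $2(v_{k+1}-v_k)$.

By \eqref{eq:lengths}, the numbers $t_k\equiv v_k-v_{k-1}$ are thus non-negative. They satisfy $t_0=t_q=0$ and $\sum_kt_k=1$. The exponent of $g_k$ is $t_{k-1}+t_k$, and the exponent of $\rho_C$ between $g_k$ and $g_{k+1}$ is $-t_k$. Splitting each $g_k$ into two powers and discarding the blocks with $t_k=0$ gives statement 3.

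Conversely, assume statement 3. For $0<z\le1/2$, Corollary~\ref{cor:three} gives $\|M_k(t_kz)\|_{1/(t_kz)}\le1$. H\"older's inequality then gives statement 1. Together with $\|\rho_{ABC}^{\alpha/2}\|_{2/\alpha}=1$, it also gives statement 2 for every $\alpha\in(0,1)$. If the three statements fail, unboundedness follows from the equivalence of (a) and (b) in Theorem~\ref{thm:main}.

It remains to find the zeros when statement 3 holds. Write $\rho=\rho_{ABC}$. If $\rho$ has the form \eqref{eq:markov}, then $M(z)=\rho^z$, and so $I^W_\alpha=0$. Suppose conversely that $I_\alpha^W=0$, and put
\[
y=t_l(1-\alpha)/2,\qquad Y=M_l(y),\qquad 1/s=y+\alpha/2\le1/2,\qquad\tau=|Y|^{1/y}.
\]
Then $\Tr\tau\le1$. Remove the first $l-1$ blocks by H\"older's inequality. Next use the Araki--Lieb--Thirring inequality \cite{Ara90}, which states that $\Tr(QPQ)^p\le\Tr Q^pP^pQ^p$ for $P,Q\ge0$ and $p\ge1$. With $\beta=s\alpha/2\in(0,1)$, we find
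\[
1\le\|Y\rho^{\alpha/2}\|_s^s\le\Tr\{\rho^{s\alpha/2}|Y|^s\}=\Tr\{\rho^\beta\tau^{1-\beta}\}.
\]
When $\Tr\tau\le1$, the last trace is at most one, with equality only for $\rho=\tau$ \cite[Lemma~2]{DW15}. Hence $Y^\dagger Y=\rho^{2y}$. By \eqref{eq:Ialpha}, either $I_{1-2y}(A;B|C)_\rho$ or $I_{1-2y}(B;A|C)_\rho$ vanishes. Since $1-2y\in(0,1)$, it follows from \cite[Corollary~15]{DW15} that $\rho$ is a short quantum Markov chain.
\end{proof}

The existence of even one admissible ordering is a special feature of \eqref{eq:LR}. Consider the quantum Loomis--Whitney inequality (see \cite{BSuW19}),
\begin{equation}\label{eq:LW}
\Tr\exp\left\{\tfrac12\left(\log\rho_{AB}+\log\rho_{BC}+\log\rho_{AC}\right)\right\}\le1 .
\end{equation}

\begin{corollary}\label{cor:LW}
Let $W$ be a word in $\rho_{AB}$, $\rho_{BC}$ and $\rho_{AC}$ in which the exponents of each marginal sum to $1/2$. Then, for every $z>0$, the supremum of $\|W(z)\|_{1/z}$ over positive definite states in all finite dimensions is infinite.
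\end{corollary}

\begin{proof}
We may assume that $W$ is reduced. Every line ends at height $1$, so boundedness would imply \eqref{eq:heights}, as above. But the second box shares exactly one line with the first. Its wires therefore enter at heights $a_1\neq0$ and $0$.
\end{proof}

\begin{remark}
A refinement of \eqref{eq:LW} does exist once we allow a marginal that cancels in the limit. For $0<z\le1/2$, H\"older's inequality gives $\|\rho_{AC}^z\rho_C^{-z}\rho_{BC}^z\,\rho_C^z\rho_{AB}^z\|_{1/(2z)}\le1$. By Corollary~\ref{cor:LW}, deleting the two powers of $\rho_C$ makes this norm unbounded.
\end{remark}

\section{Conclusion and open questions}

Theorem~\ref{thm:main} identifies all products of real powers of tripartite marginals whose Schatten norm has a dimension-free upper bound, a class that includes \eqref{eq:DW} and \eqref{eq:LKH}. There are three obstructions. A maximally mixed system can travel along a strand, a maximally entangled pair can travel around a loop, and a small eigenvalue can be shared by the boxes of a cut. For R\'enyi orders in $(0,1)$, the theorem shows that the ordering studied by Datta and Wilde is the only admissible one, up to reversal and concatenation.

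For four systems, the three conditions are no longer sufficient. Consider, with $r=1/z$ and small $z>0$, the word
\[
\rho_{12}^z\rho_{34}^z\;\rho_1^{-z}\rho_2^{-z}\rho_3^{-z}\rho_4^{-z}\;\rho_{23}^z\rho_{41}^z .
\]
Strands with no turns cost exactly $z$. Loops with two turns cost at least $1$, since no box of the first layer shares two lines with a box of the last. Cuts with $\partial U=\emptyset$ have non-negative cost, since any $k$ vertices of a four-cycle meet at least $k$ edges. All other conditions hold strictly at $z=0$. Yet classical states approaching four perfectly correlated uniform variables on $d$ values give a norm whose lower limit is at least $d^z$. Finding the right criterion for four or more systems remains open.

Two further questions concern three systems. For $\alpha>1$, non-negativity of a R\'enyi measure is a \emph{lower} bound on the norm of a word. Such bounds are not classified here. It would also be useful to describe the states that attain equality for a general word satisfying Theorem~\ref{thm:main}, as the short quantum Markov chains do in Theorem~\ref{thm:order}.

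\end{document}
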